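# Slow Cover: Optimal Limits on Graph Exploration via World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A random walk is exponentially unlikely to visit all $n$ vertices of a graph within $Kn$ steps, but the dependence of the exponential rate on $K$ has remained open. We show that the worst-case rate is $e^{-\Theta(K)}$. On every connected graph with $n\ge e^{cK}$ vertices, where $c$ is an absolute constant, the walk misses at least $e^{-cK}n$ vertices except with probability $\exp(-e^{-cK}n)$. The proof resembles an argument from safe policy improvement: we fit a reversible world model to a fast covering process and use discounted value functions to show that its local transition loss cannot be small. It follows that a controller whose importance ratios lie within $1\pm\varepsilon$ needs $\Omega(n\log\min\{n,1/\varepsilon\})$ steps on every graph, which is tight. We also determine the optimal cover time of the $\varepsilon$-biased walk on bounded-degree regular expanders: for small $\varepsilon$, it is $\Theta(n\min\{1/\varepsilon,\log n\})$.

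## 1 Introduction

*Random walks* explore a graph without a map or a memory. Their efficiency is measured by the *cover time*, the number of steps needed to visit every vertex. Its expectation is at least $(1-o(1))n\ln n$ on every graph (Feige, 1995), as in coupon collecting. A walk may finish earlier by luck, or because a *controller* slightly alters its transition probabilities (Azar et al., 1996).

Two questions follow: *how likely is an early finish*, and *how much can weak control help?* Benjamini conjectured, and Dubroff and Kahn (2025) proved, that covering a large graph in $Kn$ steps has probability at most $e^{-\alpha(K)n}$ for some $\alpha(K)>0$. Complete graphs force $\alpha(K)\le e^{-\Omega(K)}$. To our knowledge, no matching bound was known, even for bounded degrees. The second question has a similar gap. With bias $\varepsilon$, bounded-degree regular expanders can be covered in $O(n/\varepsilon)$ steps, while the known lower bound says only that the time is superlinear as $\varepsilon\to0$ (Olesker-Taylor et al., 2024).

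We close both gaps. The first argument resembles the analysis of *Deep SPI* (Delgrange et al., 2025), and the second uses its condition on importance ratios. There, a world model need only be accurate on average over the states that are visited. A discount turns this local loss into a bound on value errors, and it can absorb a per-step importance ratio close to one. Covering involves neither a model nor a discount, so we introduce both. First, we prove that any process covering $n$ states in $Kn$ steps has loss at least $e^{-O(K)}$ against its own reversible model, provided $n$ is large. Second, we deduce that the optimal rate is $\alpha(K)=e^{-\Theta(K)}$. Third, we obtain lower bounds of the right order for weakly controlled walks.

### 1.1 Related Work

**Lower bounds on covering.** Aldous (1989) proved an $\Omega(n\log n)$ bound on the expected cover time of reversible chains started from stationarity. Exponential bounds on covering in linear time were obtained for bounded degrees by Benjamini et al. (2013), for trees by Yehudayoff (2012), and for all simple graphs by Dubroff and Kahn (2025). The last work also treats nonreversible chains with small transition probabilities, which we do not. We take from Benjamini et al. the use of martingales attached to unvisited vertices, and from Matthews (1988) the random ordering of targets. We also use a discounted form of the fact that the asymmetry of hitting times telescopes (Coppersmith et al., 1993).

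**Controlled walks.** Upper bounds on the cover time of the $\varepsilon$-biased walk appear in Haslegrave et al. (2022), Bukh and Dubroff (2026), and Tung and Ueltzen (2026). The closest lower bound is Theorem 1.6 of Olesker-Taylor et al. (2024). It shows that covering a $d$-regular graph takes at least $Kn$ expected steps if $\varepsilon\le c(K)/\log^2d$, where $c(K)$ is inherited from Dubroff and Kahn. We need only $\varepsilon\le e^{-O(K)}/\log\Delta$, on any large graph of maximum degree $\Delta$.

**World models.** Bounding value errors by transition errors goes back to the simulation lemma (Kearns and Singh, 2002). Gelada et al. (2019) work with local, averaged losses, and Delgrange et al. (2025) extend those bounds to an importance-ratio neighborhood of the behavioral policy. These works show that a small loss makes the model's values reliable. We use the contrapositive: fast covering is incompatible with the values of a reversible model, so the loss must be large.

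## 2 Background

Throughout, $\mathcal S$ is a set of $n\ge2$ states. We write $d_{TV}$ for total variation distance and $\mathrm{KL}$ for relative entropy in nats. Graphs are finite, simple and connected.

**Trajectories.** For a trajectory $X_0,X_1,\dots$, let $H_v=\min\{t\ge0:X_t=v\}$ and $\tau_{\rm cov}=\max_vH_v$. If $Q$ is a law of $(X_0,\dots,X_T)$, then $Q_t$ denotes the conditional law of $X_{t+1}$ given $X_0,\dots,X_t$. We call $Q$ a *covering law of length $T$* if $\tau_{\rm cov}\le T$ almost surely. It need not be Markov.

**Reversible kernels.** A transition kernel $P$ is *reversible* with respect to a positive measure $\xi$ if $\xi(x)P(x,y)=\xi(y)P(y,x)$. Simple random walk is reversible with respect to the degrees. We write
$$D(Q\|P)=\sum_{t<T}\mathbb E_Q\,\mathrm{KL}\big(Q_t\,\|\,P(X_t,\cdot)\big).$$
By the chain rule, this is the relative entropy of $Q$ with respect to the $P$-chain with the same initial law.

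**Policies.** A *policy* $\pi$ on a graph maps each history to a distribution over the neighbors of the current vertex. The *behavioral policy* $\pi_b$ is uniform. Following Delgrange et al. (2025), for $1<C<2$ we let $\mathcal N^C$ be the set of policies satisfying
$$2-C\le \pi/\pi_b\le C$$
at every history and every neighbor. An *$\varepsilon$-biased walk* follows a policy $(1-\varepsilon)\pi_b+\varepsilon\pi'$, where $\pi'$ is arbitrary. Both classes allow dependence on the whole history.

## 3 Far from home: when pointwise comparisons fail

### 3.1 Out-of-equilibrium walks

Give the edge $\{i,i+1\}$ of a path the weight $2^i$. The resulting chain is reversible, yet from the left end it covers the path in at most $3n$ expected steps. Its stationary measure says almost nothing about where it spends that time. Graph degrees can also range over many scales, so averages under the stationary measure may ignore most vertices. We will therefore replace the kernel by a model whose stationary measure is the occupation measure of the covering process.

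### 3.2 Unsynchronized clocks

Coupon collecting is slow because many targets wait on a common clock. On a general graph, each vertex has its own clock, which advances while the walk is nearby. One would like the clocks of adjacent vertices to advance at the same speed, but this fails pointwise. On the infinite $3$-regular tree, the discounted number of visits to $v$ from $x$ drops by a factor of at least two with each unit of distance, whatever the discount. We will show that the *accumulated* clocks nevertheless agree on average over edges, simultaneously at all times.

**Roadmap.** Sect. 4 constructs the model, synchronizes its clocks, and bounds its loss from below (Thm. 1). Sect. 5 converts that loss into the optimal rate (Thms. 2 and 3). Sect. 6 treats controlled walks (Thms. 4 and 5) and gives matching examples. The lemmas and theorems are proved in the Appendix.

## 4 A brand new model

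**Fitting the model.** Let $Q$ be a covering law of length $T$. We symmetrize its expected transition counts:
$$w(x,y)=\frac12\sum_{t<T}\big[Q(X_t=x,X_{t+1}=y)+Q(X_t=y,X_{t+1}=x)\big].$$
Set $m(x)=\sum_yw(x,y)$. The **world model** is the kernel $\overline P(x,y)=w(x,y)/m(x)$, which is reversible with respect to $m$. The quantity $m(x)$ is the expected number of visits to $x$, with times $0$ and $T$ each counted by half. Hence
$$m(x)\ge\tfrac12,\qquad\sum_xm(x)=T,\qquad\mathbb E_Q\#\{t<T:X_t=x\}\le2m(x).\tag{1}$$
The **local transition loss** is
$$L=\frac1T\sum_{t<T}\mathbb E_Q\,d_{TV}\big(Q_t,\overline P(X_t,\cdot)\big).$$
Up to boundary terms, no reversible kernel explains $Q$ better than $\overline P$. This gives the following bound.

**Lemma 1** (Model quality). *Let $P$ be reversible with respect to $\xi$. Suppose $X_0=s_I$ under $Q$, and let $R=\max_x\xi(x)/\xi(s_I)$. Then*
$$2TL^2\le D(Q\|P)+\tfrac12\ln(2TR).$$

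**Values and clocks.** Fix a discount $\gamma=1-\eta\in[1/2,1)$. The model's value function for the reward $\mathbf 1_v/m(v)$ is
$$g(x,v)=\frac1{m(v)}\sum_{j\ge0}\gamma^j\,\overline P^j(x,v).$$
The **clock** of $v$ is $\Lambda_t(v)=\eta\sum_{s<t}g(X_s,v)$. As long as $v$ is unvisited, any expected gain in its value must be paid for by its clock or by model error.

**Lemma 2** (Value bound). *For each state $v$, let $\sigma_v\le\tau_v\le H_v$ be stopping times. Then*
$$\mathbb E_Q\sum_v\big[g(X_{\tau_v},v)-g(X_{\sigma_v},v)\big]\le2\,\mathbb E_Q\sum_v\big[\Lambda_{\tau_v}(v)-\Lambda_{\sigma_v}(v)\big]+\frac{2TL}{\eta}.$$

**Representing states by their clocks.** Define
$$\phi_t(v)=\min\{\Lambda_t(v),18\},\qquad\bar d(x,y)=\max_{0\le t\le T}|\phi_t(x)-\phi_t(y)|.$$
The pseudometric $\bar d$ depends on the trajectory. The next lemma resolves the issue of Sect. 3.2.

**Lemma 3** (Synchronization). *For every trajectory $X_0,\dots,X_T$,*
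$$\sum_{x,y}w(x,y)\,\bar d(x,y)\le18\,\eta^{1/3}\,T.$$

The maximum over time sits inside the sum. This matters because different regions may be explored at very different times.

We can now group the states into blocks of size $k$ that share a clock. By Lemma 2 and Matthews' argument, covering a block costs about $(\ln k)/K$ units of clock time when the loss is small. Only a constant amount is available on average. For $k=e^{\Theta(K)}$, these two facts conflict.

**Theorem 1** (Fast covering forces model error). *Let $K\ge1$, and let $Q$ be a covering law of length $T\le Kn$. Then*
$$TL\ge e^{-2000K}\,n-1.$$

## 5 Caught in the web: the price of an early finish

Applying Theorem 1 to a chain conditioned to finish early gives the following.

**Theorem 2** (Lower tail of the cover time). *Let $P$ be irreducible and reversible with respect to $\xi$. Start the chain at $s_I$, and let $R=\max_x\xi(x)/\xi(s_I)$. For every $K\ge1$,*
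$$\mathbb P(\tau_{\rm cov}\le Kn)\le\sqrt{2KnR}\;\exp\big(-e^{-4001K}n\big).$$

The weighted path of Sect. 3.1 shows that some dependence on $R$ is necessary. On a graph, $R\le n$, so the prefactor is harmless. Since Theorem 2 allows weights, it also applies to the walk observed on a subset of the vertices. This yields our main result.

**Theorem 3** (Optimal rate). *Let $c_0=20000$ and $K\ge1$. Consider simple random walk, from any vertex, on a graph with $n\ge e^{c_0K}$ vertices. With probability at least*
$$1-\exp\big(-e^{-c_0K}n\big),$$
*at least $e^{-c_0K}n$ vertices are unvisited after $\lfloor Kn\rfloor$ steps.*

In particular, one may take $\alpha(K)=e^{-c_0K}$. Only the value of $c_0$ can be improved (Sect. 6.1), and we have not tried to optimize it. The theorem allows $K$ as large as $(\ln n)/c_0$, so it covers the whole range from linear time to a constant multiple of $n\ln n$.

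## 6 Pulling the strings: what a controller can gain

A policy close to $\pi_b$ spends little relative entropy at each step. It cannot make the rare event of Theorem 3 typical.

**Theorem 4** (Limits of weak control). *On any graph, suppose $\mathrm{KL}(\pi\|\pi_b)\le\kappa$ at every history, where $\kappa>0$. Then, from any starting vertex,*
$$\mathbb E_\pi\tau_{\rm cov}\ge\frac{n}{4c_0}\ln\min\{n,1/\kappa\}.$$
*One may take $\kappa=\varepsilon^2$ for $\pi\in\mathcal N^{1+\varepsilon}$, and $\kappa=\varepsilon\ln\Delta$ for an $\varepsilon$-biased walk on a graph of maximum degree $\Delta\ge2$.*

On expanders, control helps much less. If the spectral gap is $\lambda$, the kernel restricted to at most half the vertices contracts by $\gamma=1-\lambda/2$. This factor acts as a discount, and the condition $C<1/\gamma$ of Delgrange et al. lets us absorb the importance ratio directly.

**Theorem 5** (Expanders). *Consider a regular graph whose walk has second largest eigenvalue at most $1-\lambda$, where $0<\lambda\le1$. Suppose $n\ge(20/\lambda)^4$ and $0<\varepsilon\le\lambda/4$. Then every $\pi\in\mathcal N^{1+\varepsilon}$ satisfies, from any starting vertex,*
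$$\mathbb E_\pi\tau_{\rm cov}\ge\frac n{160}\min\Big\{\frac\lambda\varepsilon,\ \log_2n\Big\}.$$

An $\varepsilon$-biased walk on a $d$-regular graph has ratios between $1-\varepsilon$ and $1+(d-1)\varepsilon$, so Theorem 5 applies with $(d-1)\varepsilon$ in place of $\varepsilon$. Conversely, for $\varepsilon\le\lambda/128$ and large $n$, Olesker-Taylor et al. (2024, Thm. 1.3) give a strategy with expected cover time at most $10^{10}d^{100/\lambda}\,n\min\{1/\varepsilon,\log n\}$. For fixed $d$ and $\lambda$, the optimal cover time is therefore
$$\Theta\big(n\min\{1/\varepsilon,\log n\}\big),\qquad\text{uniformly over }0<\varepsilon\le\frac{\lambda}{128d}.$$

### 6.1 Illustrative Examples

**Theorem 3 has the right form.** The walk on the complete graph is obtained from independent uniform samples by deleting immediate repetitions, which can only speed up covering. A Poisson number of samples with mean $Kn/2$ covers every vertex with probability $(1-e^{-K/2})^n$. That number exceeds $Kn$ with probability at most $e^{-Kn/6}$. Hence, for $K\ge6$,
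$$\mathbb P(\tau_{\rm cov}\le Kn)\ge(1-e^{-K/2})^n-e^{-Kn/6}\ge\tfrac12\exp\big(-2e^{-K/2}n\big).$$

**Theorem 4 is tight for $\mathcal N^{1+\varepsilon}$.** For $\varepsilon\le2n^{-1/2}$, the uncontrolled walk on the complete graph already matches the bound. For larger $\varepsilon$, it suffices to treat $\varepsilon=1/s$ with an integer $s\ge2$. Take layers $0,\dots,bs$ of $s$ vertices each, and join consecutive layers completely. Start in layer $0$, and call layers $(j-1)s,\dots,js$ the $j$-th *window*.

In stage $j$, give weight $1$ to the edges inside the window, and weight $(1+\varepsilon)^{-i}$ to the $i$-th slab of edges on either side. The resulting walk lies in $\mathcal N^{1+\varepsilon}$, and the total edge weight is at most $3s^3$. Within the window, spreading a unit flow from a vertex evenly over an adjacent layer costs energy $1/s$. Moving it evenly between two layers costs at most $1/s$. Effective resistances in the window are thus at most $9/s$, and the commute time identity bounds hitting times there by $54s^2$.

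Matthews' upper bound states that covering a set of size $r$, starting inside it, takes at most $1+\ln r$ times its largest hitting time in expectation (Levin and Peres, 2017). We can therefore cover the window and then reach its last layer in $O(s^2\ln s)$ expected steps. Summing over the $b$ stages gives $O(n\ln(1/\varepsilon))$.

## 7 Conclusion and Future Work

A process that covers quickly is poorly predicted by its own reversible world model. Quantifying this error gives the rate $e^{-\Theta(K)}$ in Benjamini's conjecture and a tight general lower bound for policies with bounded importance ratios. A contraction argument then gives the optimal dependence on the bias for expanders.

Two questions remain. We do not determine the constant in the exponent, and complete graphs suggest $\alpha(K)=e^{-(1+o(1))K}$. We also do not know whether the factor $\ln\Delta$ in Theorem 4 can be removed for $\varepsilon$-biased walks.

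# Appendix

## A Remark on value functions

Let $M=\operatorname{diag}(m)$. As a matrix, $g=(M-\gamma w)^{-1}$, so $g$ is symmetric. Its definition gives
$$g(x,v)=\frac{\mathbf 1\{x=v\}}{m(v)}+\gamma\sum_y\overline P(x,y)g(y,v),\qquad\sum_vm(v)g(x,v)=\frac1\eta.\tag{2}$$
Combining (1), (2) and symmetry, we get
$$\sum_vg(x,v)\le\frac2\eta,\qquad\mathbb E_Q\Lambda_T(v)\le2\eta\sum_xm(x)g(x,v)=2.\tag{3}$$
The strong Markov property of the model at its first visit to $v$ gives
$$0\le g(x,v)\le g(v,v).\tag{4}$$
Finally, the eigenvalues of $\overline P$ lie in $[-1,1]$, so $0\prec M-\gamma w\preceq2M$ and $g\succeq M^{-1}/2$. Testing against $\mathbf 1_x-\mathbf 1_v$ yields, for $x\ne v$,
$$g(x,x)+g(v,v)-2g(x,v)\ge\frac1{2m(x)}+\frac1{2m(v)}.\tag{5}$$

## B World models: proofs

**Proof of Lemma 1.** We may assume $D(Q\|P)<\infty$. Then $P(x,y)>0$ whenever $w(x,y)>0$. For such pairs, reversibility gives
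$$\ln P(x,y)=\tfrac12\big[\ln P(x,y)+\ln P(y,x)\big]+\tfrac12\ln\frac{\xi(y)}{\xi(x)}.$$
Summing along the trajectory,
$$\mathbb E_Q\sum_{t<T}\ln P(X_t,X_{t+1})=\sum_{x,y}w(x,y)\ln P(x,y)+\tfrac12\mathbb E_Q\ln\frac{\xi(X_T)}{\xi(X_0)}.$$
The same identity holds for $\overline P$ and $m$. Subtracting the two,
$$D(Q\|\overline P)-D(Q\|P)=\sum_{x,y}w(x,y)\ln\frac{P(x,y)}{\overline P(x,y)}+\tfrac12\mathbb E_Q\ln\frac{\xi(X_T)\,m(X_0)}{\xi(X_0)\,m(X_T)}.$$
The sum equals $-\sum_xm(x)\,\mathrm{KL}(\overline P(x,\cdot)\|P(x,\cdot))\le0$. The last term is at most $\frac12\ln(2TR)$ by (1). Pinsker's and Jensen's inequalities give $2TL^2\le D(Q\|\overline P)$, which concludes the proof. ∎

**Proof of Lemma 2.** Define
$$U_t=\{v:\sigma_v\le t<\tau_v\},\qquad V_t(y)=\sum_{v\in U_t}g(y,v).$$
Both are determined by $X_0,\dots,X_t$, and $0\le V_t\le2/\eta$ by (3). Since $\tau_v\le H_v$, we have $X_t\notin U_t$. Hence (2) gives $(\overline PV_t)(X_t)=V_t(X_t)/\gamma$, and
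$$\mathbb E_Q\big[V_t(X_{t+1})-V_t(X_t)\mid X_0,\dots,X_t\big]\le\frac\eta\gamma V_t(X_t)+\frac2\eta\,d_{TV}\big(Q_t,\overline P(X_t,\cdot)\big).$$
Take expectations and sum over $t<T$. The left side telescopes separately for each $v$. On the right, $1/\gamma\le2$ and $\eta\sum_tV_t(X_t)=\sum_v[\Lambda_{\tau_v}(v)-\Lambda_{\sigma_v}(v)]$. ∎

**Proof of Lemma 3.** Let $F_t=\phi_t/18\in[0,1]$. By (2) and symmetry, $\Lambda_t\ge\gamma\overline P\Lambda_t$. The map $z\mapsto\min\{z/18,1\}$ is nondecreasing, concave, and zero at zero. Therefore $F_t\ge\gamma\overline PF_t$.

Fix $t$ and put $u=1-F_t\in[0,1]$. Then $\overline Pu-u=F_t-\overline PF_t\ge-\eta$. Define
$$q_t(x)=\sum_y\overline P(x,y)\big(F_t(y)-F_t(x)\big)^2.$$
Expanding the square,
$$q_t=\overline P(u^2)-u^2-2u(\overline Pu-u)\le\gamma\overline P(u^2)-u^2+3\eta.$$
Apply $\sum_j\gamma^j\overline P^j$ to both sides. The first two terms on the right telescope to $-u^2$. So, for every state $s$ and every $t$,
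$$\sum_xg(s,x)\,m(x)\,q_t(x)\le3.\tag{6}$$

Now fix $x,y$ and let $z_t=|F_t(x)-F_t(y)|$, so that $z_0=0$. By convexity of the cube and the definition of the clocks,
$$z_{t+1}^3-z_t^3\le3z_{t+1}^2(z_{t+1}-z_t)\le\frac\eta6\,z_{t+1}^2\big(g(X_t,x)+g(X_t,y)\big).$$
The right side is nonnegative, so its sum over $t<T$ bounds $\max_tz_t^3=(\bar d(x,y)/18)^3$. Multiply by $w(x,y)$ and sum over $x,y$. The symmetry of $w$ and (6) give
$$\sum_{x,y}w(x,y)\Big(\frac{\bar d(x,y)}{18}\Big)^3\le\frac\eta3\sum_{t<T}\sum_xg(X_t,x)\,m(x)\,q_{t+1}(x)\le\eta T.$$
Since $\sum_{x,y}w(x,y)=T$, the claim follows from Jensen's inequality. ∎

**Proof of Theorem 1.** Choose
$$k=\lceil e^{280K}\rceil,\qquad\eta=(72Kk^2)^{-3}.$$
Using $k\le2e^{280K}$, $K\le e^K$ and $8\cdot72^3\cdot2^7\le e^{20}$, we get $\eta/(8k)\ge e^{-2000K}$. It therefore suffices to derive a contradiction from
$$1+TL\le\frac{\eta n}{8k}.\tag{7}$$
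Note that (7) implies $n\ge8k$.

*Step 1: most states are good.* Apply Lemma 2 with $\sigma_v=0$ and $\tau_v=H_v$. By (3) and (7),
$$\sum_vg(v,v)\le\frac2\eta+4n+\frac{2TL}\eta\le5n.$$
Call $v$ *good* if $g(v,v)\le20$ and $m(v)\le4K$. Each condition fails for at most $n/4$ states, so at least $n/2$ states are good. For distinct good states $x,v$, inequality (5) rearranges to
$$g(v,v)-g(x,v)\ge\frac1{8K}+\frac{g(v,v)-g(x,x)}2.\tag{8}$$

*Step 2: blocks with a common clock.* Let $Y\sim Q$ be independent of $X$. List the good states in the order in which $Y$ first visits them. From this list, take $N=\lfloor n/(2k)\rfloor\ge n/(4k)$ disjoint blocks, each consisting of $k$ consecutive entries.

Write $\operatorname{diam}A$ for the diameter of a block $A$ under $\bar d$, where $\bar d$ is computed from $X$. The blocks are discovered during disjoint time intervals of $Y$, so the triangle inequality gives
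$$\sum_A\operatorname{diam}A\le\sum_{t<T}\bar d(Y_t,Y_{t+1}).$$
Given $X$, the right side has expectation $\sum_{x,y}w(x,y)\bar d(x,y)$, because $\bar d$ is symmetric. By Lemma 3, we can therefore fix a realization of $Y$, and with it deterministic blocks, such that
$$\frac1N\sum_A\mathbb E_Q\operatorname{diam}A\le\frac{18\eta^{1/3}T}N\le72Kk\,\eta^{1/3}=\frac1k.\tag{9}$$

Fix one state $a_A$ in each block. Let $\rho_A$ be the first $t<T$ with $\max_{v\in A}\Lambda_{t+1}(v)>18$, and let $\rho_A=T$ if there is none. This is a stopping time, since $\Lambda_{t+1}$ depends only on $X_0,\dots,X_t$. For $t\le\rho_A$, we have $\Lambda_t=\phi_t$ on $A$.

If $\rho_A<T$, some $v\in A$ has $\phi_T(v)=18$, and so $\Lambda_T(a_A)+\operatorname{diam}A\ge18$. Markov's inequality, (3) and (9) yield
$$\frac1N\sum_AQ(\rho_A=T)\ge1-\frac{2+1}{18}=\frac56.\tag{10}$$

*Step 3: random orderings.* Order each block $A$ uniformly at random as $v_1,\dots,v_k$, independently of $X$. Let $S_i=\max_{j\le i}H_{v_j}$. For $i\ge2$, set
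$$\sigma_{v_i}=\min\{S_{i-1},H_{v_i},\rho_A\},\qquad\tau_{v_i}=\min\{H_{v_i},\rho_A\}.$$
For all remaining states, set $\sigma_v=\tau_v=0$. Given the orderings, these are stopping times as required by Lemma 2.

Call $v_i$ a *record* if $H_{v_i}=S_i$. List the records of $A$ in order as $u_0=v_1,u_1,\dots,u_r$. Distinct states have distinct hitting times, so given $X$, the state $v_i$ is a record with probability $1/i$. Hence
$$\mathbb E[r\mid X]\ge\ln k-1.\tag{11}$$
The interval $[\sigma_v,\tau_v)$ is empty unless $v=u_j$ for some $j\ge1$. In that case it equals $[H_{u_{j-1}}\wedge\rho_A,\;H_{u_j}\wedge\rho_A)$. In particular, the intervals of one block are disjoint.

*Step 4: clock time spent.* Replacing the clock of $v\in A$ by that of $a_A$ changes its reading at each endpoint by at most $\operatorname{diam}A$. By disjointness,
$$\sum_{v\in A}\big[\Lambda_{\tau_v}(v)-\Lambda_{\sigma_v}(v)\big]\le\Lambda_T(a_A)+2k\operatorname{diam}A.$$
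By (3) and (9), the expectation of the right side, averaged over blocks, is at most $4$.

*Step 5: value gained.* Let $G_A=\sum_{v\in A}[g(X_{\tau_v},v)-g(X_{\sigma_v},v)]$. Each record $u_j$ with $j\ge1$ and $H_{u_j}\le\rho_A$ contributes $g(u_j,u_j)-g(u_{j-1},u_j)$, which is nonnegative by (4). At most one further interval is nonempty, and it contributes at least $-20$, by (4) and goodness. Thus $G_A\ge-20$ always.

If $\rho_A=T$, every record is reached by time $\rho_A$, and summing (8) gives
$$G_A\ge\frac r{8K}+\frac{g(u_r,u_r)-g(u_0,u_0)}2\ge\frac r{8K}-10.$$
In all cases, $G_A\ge\frac r{8K}\mathbf 1\{\rho_A=T\}-20$. The time $\rho_A$ does not depend on the ordering, so (10) and (11) imply
$$\frac1N\sum_A\mathbb E\,G_A\ge\frac{5(\ln k-1)}{48K}-20.$$

*Step 6: conclusion.* Apply Lemma 2 conditionally on the orderings, average over them, and divide by $N$. By (7), $2TL/(\eta N)\le1$. Steps 4 and 5 then give
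$$\frac{5(\ln k-1)}{48K}-20\le2\cdot4+1.$$
So $\ln k\le1+278.4K<280K$, contradicting the choice of $k$. ∎

## C Lower tails: proofs

**Proof of Theorem 2.** If $e^{-2000K}n<2$, the stated bound exceeds $1$. Assume otherwise. Let $T=\lfloor Kn\rfloor$, and suppose $p=\mathbb P(\tau_{\rm cov}\le T)>0$.

Let $Q$ be the law of $(X_0,\dots,X_T)$ conditioned on $\tau_{\rm cov}\le T$. It is a covering law with $D(Q\|P)=\ln(1/p)$. Theorem 1 gives $TL\ge e^{-2000K}n/2$. By Lemma 1,
$$\ln\frac1p+\frac12\ln(2KnR)\ge\frac{2(TL)^2}T\ge\frac{e^{-4000K}n}{2K}\ge e^{-4001K}n.\qquad∎$$

**Proof of Theorem 3.** Put $\delta=e^{-c_0K}$ and $\beta=e^{-8003K}$. Fix a set $W$ that contains the starting vertex and has $|W|\ge n/2$. The walk observed only at its visits to $W$ is an irreducible chain, reversible with respect to the degrees restricted to $W$. Its parameter $R$ is at most $n$.

If the original walk visits all of $W$ within $Kn$ steps, the observed chain covers $W$ within $2K|W|$ steps. By Theorem 2, this has probability at most
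$$2n\sqrt K\exp\big(-e^{-8002K}n/2\big)\le2n^2e^{-\beta n}.$$

If fewer than $\delta n$ vertices are unvisited, this event occurs for some such $W$ whose complement has size below $\delta n$. The number of these sets is at most $(e/\delta)^{\delta n}\le\exp(2\sqrt\delta\,n)$. Since $n\ge1/\delta$, we also have $\ln(2n^2)\le2\sqrt n\le2\sqrt\delta\,n$. The union bound gives
$$\exp\big(-(\beta-4\sqrt\delta)n\big)\le e^{-\delta n},$$
where we used $\beta\ge5\sqrt\delta$. ∎

## D Controlled walks: proofs

**Proof of Theorem 4.** Let $z=\min\{n,1/\kappa\}$ and $K=(\ln z)/(2c_0)$. We must show that $\mathbb E_\pi\tau_{\rm cov}\ge Kn/2$. For $K<1$, this follows from $\tau_{\rm cov}\ge n-1$.

For $K\ge1$, put $\delta=e^{-c_0K}=z^{-1/2}$. Let $p$ and $q$ be the probabilities of $\{\tau_{\rm cov}\le Kn\}$ under $\pi_b$ and $\pi$, respectively. Theorem 3 gives $p\le e^{-\delta n}$. The relative entropy between the two laws of the first $\lfloor Kn\rfloor$ steps is at most $Kn\kappa$. By data processing,
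$$q\,\delta n-\ln2\le Kn\kappa.$$
Both $\kappa$ and $1/n$ are at most $\delta^2$, so $q\le(K+1)\delta\le1/2$. This proves the bound.

For $\pi\in\mathcal N^{1+\varepsilon}$, we have $\mathrm{KL}(\pi\|\pi_b)\le\mathbb E_{\pi_b}(\pi/\pi_b-1)^2\le\varepsilon^2$. For an $\varepsilon$-biased walk, convexity gives $\mathrm{KL}(\pi\|\pi_b)\le\varepsilon\,\mathrm{KL}(\pi'\|\pi_b)\le\varepsilon\ln\Delta$. ∎

**Proof of Theorem 5.** We may assume $\mathbb E_\pi\tau_{\rm cov}<\infty$. Let $P$ be the kernel of the simple random walk, which is symmetric. Put $C=1+\varepsilon$ and $\gamma=1-\lambda/2$, so that $\gamma C\le1-\lambda/4$. Norms below are Euclidean.

*Phases.* A phase starts when the number of unvisited vertices first equals a given power of two, and ends when that number has halved. Condition on the history at the start of a phase. Let $x$ be the current vertex and $U$ the unvisited set, and assume $|U|\ge(20/\lambda)^2$.

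Let $f(y)$ be the expected number of visits to $y$ during the phase, counting its initial time but not its final time. Then $\ell=\sum_yf(y)$ is the expected length of the phase. The definition of a phase and the ratio bound give
$$\sum_{y\in U}f(y)\ge\frac{|U|}2-1,\qquad f\le\mathbf 1_x+C\,Pf.\tag{12}$$

*Absorbing the ratio.* Let $a=2\ell/n$ and $B=\{f>a\}$, so that $|B|\le n/2$. For $u$ supported on $B$, the spectral gap and the Cauchy–Schwarz inequality give
$$\langle u,Pu\rangle\le(1-\lambda)\|u\|^2+\frac\lambda n\Big(\sum_yu(y)\Big)^2\le\gamma\|u\|^2.$$
The restriction of $P$ to $B$ is symmetric and nonnegative. By Perron–Frobenius, its norm is therefore at most $\gamma$.

The functions $u_j=(f-C^ja)_+$ are supported on $B$. By (12), $u_{j+1}\le\mathbf 1_x+CPu_j$, and hence
$$\|u_{j+1}\|\le1+\gamma C\|u_j\|.$$
Since $u_0\le u_1+\varepsilon a$, we get $\|u_0\|\le1+\gamma C\|u_0\|+\varepsilon a\sqrt n$. Rearranging gives $\|u_0\|\le4/\lambda+a\sqrt n$. By induction,
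$$\|u_j\|\le\frac4\lambda+\Big(1-\frac\lambda4\Big)^ja\sqrt n.$$

*Length of a phase.* Let $p=|U|/n$ and $j=\lceil(2/\lambda)\ln(1/p)\rceil$, so that $(1-\lambda/4)^j\le\sqrt p$. By (12) and Cauchy–Schwarz,
$$\frac{|U|}2-1\le|U|C^ja+\sqrt{|U|}\,\|u_j\|\le2|U|C^ja+\frac{4\sqrt{|U|}}\lambda.$$
Our assumption on $|U|$ gives $1+4\sqrt{|U|}/\lambda\le|U|/4$, so $C^ja\ge1/8$. As $C^j\le\frac54p^{-2\varepsilon/\lambda}$, we conclude that
$$\ell\ge\frac n{20}\,p^{2\varepsilon/\lambda}.$$

*Summing the phases.* Let $h=\min\{\lambda/\varepsilon,\log_2n\}\ge4$. The first phase starts at the largest power of two not exceeding $n-1$, so the $i$-th phase has $p\ge2^{-i}$. For $i\le h/2$, this gives both $|U|\ge\sqrt n\ge(20/\lambda)^2$ and $p^{2\varepsilon/\lambda}\ge1/2$. There are $\lfloor h/2\rfloor\ge h/4$ such phases, and each has expected length at least $n/40$. Hence $\mathbb E_\pi\tau_{\rm cov}\ge nh/160$. ∎
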